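\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\EJ}{E_{\mathrm{J}}}
\newcommand{\er}{\mathsf{E}_{r}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\title{Two-Encoder Slepian--Wolf Codes Beyond the Gilbert--Varshamov and Expurgated Bounds for Highly Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
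\maketitle

\begin{abstract}
A semi-deterministic Slepian--Wolf code is one-to-one on the small type classes of its source. We ask whether two separate encoders can be one-to-one on small \emph{joint} type classes, which neither of them observes. For a fixed alphabet of size $q$ and small $\alpha$, we construct codes that recover every pair of sequences at relative Hamming distance at most $\alpha$, at sum rate $\log q+(1+o(1))\alpha\log(1/\alpha)$, provided that each rate exceeds $\alpha$ times a fixed power of $\log(1/\alpha)$. This redundancy is optimal to first order, and it is half of what the Gilbert--Varshamov bound gives. The codes are nonlinear, and they are drawn, encoded and decoded in polynomial time.

Consequently, for the doubly symmetric binary source at sum rate $1+\Delta$, and under a similar condition on the two rates, the ratio between the reliability functions of separate and joint encoding tends to one as $\Delta\to0$, uniformly in the crossover probability. This improves on the expurgated exponent by a factor of up to two. For a class of highly correlated sources, we also determine the first-order trade-off between the error exponent and the excess-rate exponent. Finally, any finite source attains the exponent of joint encoding, up to an arbitrarily small loss in rate, once a sufficiently large common part is adjoined to it and both rates are large enough. In an example of this kind, all linear codes fall short by a factor approaching two.
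\end{abstract}

\section{Introduction}

When a memoryless pair of sources $(U,V)\sim P_{UV}$ is compressed at rate $R$ by one encoder that sees both components, the best error exponent is
\begin{align}\label{EJ}
\EJ(R)=\min_{\{Q_{UV}:\ H_Q(U,V)\ge R\}}D(Q_{UV}\|P_{UV}).
\end{align}
It is attained by a code that is one-to-one on all joint type classes of entropy below $R$. Slepian and Wolf (SW) \cite{SW} showed that encoding $U$ and $V$ separately costs nothing in sum rate. Much less is known about its cost in reliability. Random binning attains \eqref{EJ} only up to a critical rate \cite{CK80}. At higher rates, improvements were obtained by Csisz\'ar \cite{C82}, using linear codes, and by Oohama and Han \cite{OH}, but a gap to \eqref{EJ} remains.

Most later work concerns the case where $V$ is side information at the decoder. There, the expurgated exponent of Csisz\'ar and K\"orner \cite{CK81} has recently been rederived in the dual domain \cite{DJG}, nonlinear codes are known to beat linear ones for some sources \cite{Chen}, and variable-rate codes have been optimized in \cite{WM}. Variable-rate binning with two encoders is treated in \cite{M20}.

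Our starting point is the work of Tamir and Merhav \cite{TM} on the semi-deterministic (SD) ensemble, whose fixed-rate version goes back to \cite{OH}. An SD code bins the large type classes of $U$ at random and encodes the small ones in a one-to-one manner. They found the exponent of its typical codes, and traded it against the probability that the rate exceeds the empirical conditional entropy by a threshold $\Delta$. They also observed that these codes may fall below the expurgated exponent, and raised the problem of finding an ensemble whose typical codes reach it.

With two encoders, the natural form of the SD principle is to be one-to-one on small joint type classes. Doing so would lead past the expurgated exponent, all the way to \eqref{EJ}. The obstacle is that neither encoder knows the joint type. The basic instance is the combinatorial SW problem of Chumbalov and Romashchenko \cite{CR}, where all pairs of binary sequences at distance at most $\alpha n$ must be recovered. A counting argument requires sum rate $1+h(\alpha)$, where $h$ is the binary entropy. To our knowledge, the best known achievable value is $1+h(2\alpha)$, which comes from the Gilbert--Varshamov (GV) bound. For small $\alpha$, the two redundancies differ by a factor of two.

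We remove this factor. The results are as follows.
\begin{enumerate}
\item For a fixed alphabet of size $q$ and small $\alpha$, Theorem \ref{T1} gives an ensemble whose typical codes recover all pairs at distance at most $\alpha n$, at sum rate $\log q+\alpha\log\frac1\alpha+O(\alpha\log\log\frac1\alpha)$. At other sum rates, the codes are one-to-one on the joint type classes of such pairs whose entropy is below the sum rate by a margin of order $\alpha\log\log\frac1\alpha$, provided that no letter is rare. Each rate must be at least $\alpha$ times a fixed power of $\log\frac1\alpha$.
\item Under a similar restriction on the rates, Theorem \ref{T2} determines the reliability function of the doubly symmetric binary source (DSBS) at sum rate $1+\Delta$, up to a factor that tends to one as $\Delta\to0$. It agrees with \eqref{EJ} on both sides of the critical rate.
\item Theorem \ref{T3} shows that every finite source approaches \eqref{EJ} if a large enough common part is adjoined to it and both rates are large enough. It also gives an unconditional separation from linear codes.
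\item Theorem \ref{T4} treats variable-rate codes, with the two-encoder analogue of the excess-rate event of \cite{TM}. For sources that disagree with probability $\Delta^\beta$, $\beta>1$, and satisfy a mild regularity condition, the optimal error exponent is $(\beta-1+o(1))\Delta$, whatever positive excess-rate exponent is required.
\end{enumerate}
These results are asymptotic in $\alpha$, $\Delta$ or the size of the common part, and the constants are large. They do not give the exact reliability function of a fixed source. They also need both sources to be encoded, so they do not improve the exponents with uncoded side information.

The main tool comes from cryptography. It is the perfect randomized encoding of a formula \cite{FKN,IK,AIK}, in a form close to Cleve's \cite{Cleve}. We make no use of its secrecy. We use the fact that its output is exactly as long as its key, so that a key made of source bits is conveyed at no extra rate. Common parts have been used in distributed compression before, e.g., in \cite{SCM}, but we are not aware of this use of them.

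Section 2 fixes the notation. Section 3 defines the problem and recalls the known bounds. Section 4 contains the results on fixed-rate codes, and Section 5 the trade-off for variable-rate codes. The proofs are in the appendices.

\section{Notation Conventions}

Capital letters stand for random variables, lower case letters for their values, and boldface for vectors. We write $\bu_i^j=(u_i,\dots,u_j)$. Logarithms are to base 2. Entropies under a distribution $Q$ carry the subscript $Q$, while $\hat H(\bu)$ and $\hat H(\bu,\bv)$ are empirical entropies. The binary entropy and binary divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $[x]_+=\max\{x,0\}$. The Hamming distance is $\dist(\cdot,\cdot)$, and $\wt(\cdot)$ counts the nonzero entries of a vector. A minimum over an empty set is infinite.

Given $\alpha\in(0,1)$ and a block length $n$, we always put
\begin{align}
\lambda=\lceil\log(1/\alpha)\rceil,\qquad t=\lfloor\alpha n\rfloor .
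\end{align}
The block length tends to infinity first, and running times refer to fixed $\alpha$, alphabet and rates. Standard facts from the method of types \cite{CK11} are used freely.

\section{Problem Formulation and Background}

\subsection{Problem Formulation}

Let $(\bU,\bV)$ consist of $n$ independent copies of $(U,V)\sim P_{UV}$. Except in Theorem \ref{T3}, both sources take values in one alphabet of size $q$, and $p=\prob\{U\ne V\}$. In the DSBS, $U$ is a uniform bit and $U+V$ is independent of it.

A code of rates $(R_1,R_2)$ consists of two deterministic encoders and a decoder. The first encoder maps $\bu$ to $\lfloor nR_1\rfloor$ bits, and the second maps $\bv$ to $\lfloor nR_2\rfloor$ bits. They share no randomness and do not communicate. The code \emph{recovers} $(\bu,\bv)$ if the decoder returns this pair from the two messages. With $P_{\rm e}$ denoting the probability that $(\bU,\bV)$ is not recovered, the error exponent of a sequence of codes is $\liminf_n-\frac1n\log P_{\rm e}$. The reliability function $E(R_1,R_2)$ is its supremum over all sequences of codes.

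In a variable-rate code, the messages are binary strings of arbitrary lengths $\ell_1(\bu)$ and $\ell_2(\bv)$. Adapting the criterion of \cite{TM}, we measure them against the empirical entropy of the pair. The excess-rate event is
\begin{align}\label{excess}
\ell_1(\bU)+\ell_2(\bV)\ge n\big[\hat H(\bU,\bV)+\Delta\big],
\end{align}
and the excess-rate exponent is defined from its probability in the same way as the error exponent. For $\er\in(0,\infty]$, let $E_{\rm e}(\er,\Delta)$ be the supremum of the error exponents of code sequences whose excess-rate exponent is at least $\er$.

\subsection{Background}

Random binning gives \cite{CK80,C82}
\begin{align}\label{Er}
E(R_1,R_2)\ge\min_Q\Big\{D(Q\|P)+\big[\min\{&R_1-H_Q(U|V),\ R_2-H_Q(V|U),\nonumber\\
&R_1+R_2-H_Q(U,V)\}\big]_+\Big\}.
\end{align}
When $V$ is available to the decoder, the typical SD code with rate function $R(\cdot)$ attains, under optimal decoding, the exponent \cite{TM}
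\begin{align}\label{SD}
\min_{\{Q:\ H_Q(U)\ge R(Q_U)\}}\big\{D(Q\|P)+[R(Q_U)-H_Q(U|V)]_+\big\}.
\end{align}

Consider the DSBS with $R_1+R_2=1+\Delta<2$, and define $\alpha_*<1/2$ by $h(\alpha_*)=\Delta$. For $p<\alpha_*$,
\begin{align}\label{sp}
E(R_1,R_2)\le\EJ(1+\Delta)=d(\alpha_*\|p).
\end{align}
If $R_1,R_2\ge\Delta$, linear encoders attain the random coding and expurgated exponents of the binary symmetric channel at rate $1-\Delta$ \cite{C82}. The latter is
\begin{align}\label{Eex}
E_{\rm ex}=\min_{\{\delta:\ h(\delta)\ge\Delta\}}\big\{\delta\, d(\tfrac12\|p)+\Delta-h(\delta)\big\}.
\end{align}
We know of no better bound for this source in the literature.

The zero-error problem is tied to classical coding in two special cases. If $\bv$ is sent in full, then every bin of the first encoder must have minimum distance above $2t$ \cite{OV}. If both binary encoders are linear, then their kernels intersect trivially, and the sum of the kernels has minimum distance above $2t$. In either case, a redundancy below $h(2\alpha)$ would beat the asymptotic GV bound for binary codes. To our knowledge, only polynomial factors have been gained over that bound; see \cite{Saglam} for a recent example. Our codes belong to neither case.

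\section{Semi-Deterministic Coding and Error Exponents}

The main result is the following. It is proved in Appendix C, using lemmas from Appendices A and B.

\begin{theorem}\label{T1}
For every $q\ge2$ there are constants $C$ and $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, let $n\ge n_*(q,\alpha)$, and let $R_1,R_2\ge\alpha\lambda^C$. Then there is a code of rates $(R_1,R_2)$ that recovers every pair with $\dist(\bu,\bv)\le\alpha n$ for which at least one of the following holds:
\begin{enumerate}
\item $R_1+R_2\ge\log q+\alpha\lambda+C\alpha\log\lambda$;
\item every letter has relative frequency at least $1/\lambda$ in $\bu$, and
\begin{align}
\hat H(\bu,\bv)\le R_1+R_2-C\alpha\log\lambda .
\end{align}
\end{enumerate}
The second encoder does not depend on $R_1$. Such a code can be drawn in polynomial time, with success probability tending to one, and its encoders and decoder run in polynomial time.
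\end{theorem}

Counting the pairs at distance at most $\alpha n$ shows that no code can recover them all at a sum rate below $\log q+h(\alpha)+\alpha\log(q-1)$. The redundancy in the first part is therefore optimal up to a factor $1+O(\log\lambda/\lambda)$. It is shown in \cite{CR} that if one of the two binary encoders is linear, the redundancy exceeds $h(\alpha)$ by a term of order $\alpha^2\lambda$. Our remainder term is larger than that, so the question raised there, whether this finer bound extends to all encoders, stays open.

The second part is the SD principle for joint types. The code does not depend on $P_{UV}$. For every source with $p<\alpha$ and $\min_aP_U(a)>1/\lambda$, its error exponent is at least
\begin{align}
\min\Big\{\EJ(R_1+R_2-C\alpha\log\lambda),\ d(\alpha\|p),\ \min_a d\big(1/\lambda\,\|\,P_U(a)\big)\Big\}.
\end{align}

The construction rests on three observations.

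First, suppose that both encoders hold the same $m$ source bits, which have to be conveyed in any case. They can use these bits as the key of a randomized encoding of a function $\varphi$ of their remaining data, and send its $m$ output bits instead. The decoder learns $\varphi+r$, where $r$ is one of the key bits. It can also recover the whole key once it knows the remaining data. We apply this to every bit of a description of the difference between $\bu$ and $\bv$. The decoder then knows the masks $r$, except on the nonzero parts of the description. These parts are long and cheap to locate, so they act as erasures rather than errors. An erasure costs half as much as an error, and this is the source of the gain.

Second, exactly common bits are not needed. A key of length $\lambda^{O(1)}t$ can be extracted from a short prefix of the sources. The two versions of the key differ in at most $t$ places, and in so short a string these can be located with $O(t\log\lambda)$ bits.

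Third, the key can be this short only if the description is computed by $\lambda^{O(1)}t$ small formulas. It must still use only about $\lambda$ bits per difference, however the differences are clustered. Such a description is constructed in Appendix B.

For the DSBS, Theorem \ref{T1} closes the gap to \eqref{sp} to first order. The proof is in Appendix D.

\begin{theorem}\label{T2}
There are constants $C'$ and $\Delta_0>0$ such that the following holds for the DSBS with any $p\in(0,1/2]$. If $R_1+R_2=1+\Delta$ with $0<\Delta\le\Delta_0$, and $R_1,R_2\ge\Delta(\log\frac1\Delta)^{C'}$, then
\begin{align}
\left(1-C'\,\frac{\log\log(1/\Delta)}{\log(1/\Delta)}\right)\EJ(1+\Delta)\le E(R_1,R_2)\le\EJ(1+\Delta).
\end{align}
\end{theorem}

To compare with the earlier bounds, let $p=\Delta^\beta$ with $\beta>2$, which is beyond the critical rate. As $\Delta\to0$, the exponents divided by $\Delta$ have the following limits.
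\begin{center}
\begin{tabular}{lc}
\hline
Random binning \eqref{Er} & $1$\\
Expurgated bound \eqref{Eex} & $\beta/2$\\
Theorem \ref{T2} & $\beta-1$\\
Joint encoding \eqref{sp} & $\beta-1$\\
\hline
\end{tabular}
\end{center}
Thus, for a given sum rate, it pays to compress the side information as well. At the point $(R_1,R_2)=(\Delta,1)$, the best known exponent is that of the second row. Moving a vanishing amount of rate from the second encoder to the first gives the third row.

In this example we cannot exclude that linear codes do better than \eqref{Eex}, since this is tied to the tightness of the GV bound. The next result gives an unconditional separation. It applies to an arbitrary source to which a common part, in the sense of \cite{GK}, is adjoined. It is proved in Appendix E.

\begin{theorem}\label{T3}
Let $(X,Y)$ have finite alphabets $\mathcal X$ and $\mathcal Y$. Let $K$ consist of $k$ uniform bits, independent of $(X,Y)$, and put $U=(K,X)$, $V=(K,Y)$.
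\begin{enumerate}
\item For every $\epsilon>0$ there is $k_0=k_0(|\mathcal X|,|\mathcal Y|,\epsilon)$ such that, whenever $k,R_1,R_2\ge k_0$,
\begin{align}
E(R_1,R_2)\ge\EJ(R_1+R_2-\epsilon).
\end{align}
\item If $(X,Y)$ is a DSBS with crossover probability $p\in(0,1/2)$ and $R_1+R_2<k+2$, then every sequence of codes with $\FF_2$-linear encoders has error exponent at most $\frac12d(\frac12\|p)$.
\end{enumerate}
\end{theorem}

For the source in the second part, $\EJ(k+1+\Delta)=d(\alpha_*\|p)$ when $p<\alpha_*$. This tends to $d(\frac12\|p)$ as $\Delta\to1$. Hence, for large $k$, nonlinear codes beat all linear codes by a factor arbitrarily close to two.

\section{Optimal Trade-off Function}

We now turn to variable rates and to sources with general marginals. Fix $q\ge2$, $c\in(0,q^{-2}]$ and $\beta>1$. Let $\mathcal P_\Delta$ be the set of sources that satisfy
\begin{align}
p=\Delta^\beta,\qquad P_{UV}(a,a)\ge c,\qquad P_{UV}(a,a')\ge cp\qquad\text{for all }a\ne a'.
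\end{align}
The following theorem is proved in Appendix F.

\begin{theorem}\label{T4}
As $\Delta\to0$,
\begin{align}
E_{\rm e}(\er,\Delta)=(\beta-1+o(1))\,\Delta,
\end{align}
uniformly over $P_{UV}\in\mathcal P_\Delta$ and $\er\in(0,\infty]$. This is attained by codes for which the excess-rate event \eqref{excess} never occurs.
\end{theorem}

To first order, then, there is no trade-off. Forbidding the excess-rate event altogether costs no more than making it exponentially rare, and the converse holds for all variable-rate codes.

The scheme of \cite{TM} fits into this setting if $\bv$ is sent at its empirical entropy and $\bu$ is binned at a rate just below $\Delta$. The excess-rate event is then avoided too, but the choice $Q=P$ in \eqref{SD} shows that the error exponent is at most $\Delta$. For $\beta>2$, Theorem \ref{T4} improves on this by the factor $\beta-1$.

\section*{Appendix A}
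\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Two Known Tools}

\begin{lemma}\label{Lsyn}
For integers $1\le s\le N$, one can draw in polynomial time a binary matrix with $N$ columns and $O(s\log(2N/s))$ rows such that, with probability at least $1-1/s$, every vector of weight at most $s$ can be found from its image in polynomial time.
\end{lemma}

We call the image of a vector under this matrix its \emph{$s$-syndrome}. By linearity, a vector can be found from its $s$-syndrome and any estimate that has at most $s$ errors.

\begin{proof}
Let $g=\lceil\log(N/s)\rceil+2$. Take $8g$ blocks of $100s$ rows, and give each column a single one in each block, uniformly and independently. Fix $j\le2s$ columns and expose their $8gj$ ones in turn. Each falls in a row already used with probability at most $j/(100s)$. So the probability of at least $gj$ repetitions is at most $(8\eu j/100s)^{gj}\le(j/4s)^{gj}$. There are at most $(\eu N/j)^j$ sets of $j$ columns, and
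\[
\sum_{j=1}^{2s}\Big[\frac{\eu N}{j}\Big(\frac j{4s}\Big)^g\Big]^j\le\sum_{j=1}^{2s}\Big(\frac{j}{4s}\Big)^j\le\frac1s .
\]
Outside this event, every set of $j\le2s$ columns meets more than $7gj$ rows. The bit-flipping algorithm of Sipser and Spielman \cite{SS} corrects $s$ errors from the syndrome whenever sets of at most $2s$ columns expand by more than $3/4$ of the column weight, which is the case here.
\end{proof}

Let $\bx$ and $\by$ be data held by the first and the second encoder, respectively. A \emph{formula} is a binary tree of sum and product gates over $\FF_2$, in which each leaf is a Boolean function of $\bx$ alone or of $\by$ alone. The next lemma is a perfect randomized encoding \cite{Cleve,IK,AIK}. We prove it because we need its triangular form.

\begin{lemma}\label{Lenc}
For every formula $\varphi$ of depth $j$ there are $m\le4^j$ and Boolean functions $\gamma_1,\dots,\gamma_m,\psi$ with the following properties. Each $\gamma_i$ depends on $\omega_1,\dots,\omega_{i-1}$ and on only one of $\bx$ and $\by$. For all $\bx,\by$ and all $\bo\in\FF_2^m$, the bits $z_i=\omega_i+\gamma_i$ satisfy
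\begin{align}
\psi(z_1,\dots,z_m)=\varphi(\bx,\by)+\omega_m .
\end{align}
\end{lemma}

We call this an \emph{evaluation} of $\varphi$, with \emph{key} $\bo$, \emph{outputs} $z_i$ and \emph{mask} $\omega_m$. Each output is assigned to an encoder that can compute it.

\begin{proof}
We show by induction that $c\varphi+\omega_m$ can be obtained, where $c\in\FF_2$ is a parameter that may affect the values of the $\gamma_i$, but not $m$, $\psi$ or the assignment of outputs. Since $\omega_m$ enters only $z_m$, adding a bit $c'$ to $\gamma_m$ then yields $c\varphi+c'+\omega_m$. When several evaluations are run in sequence on fresh key bits, $c$ and $c'$ may be any functions of the earlier key bits.

For a leaf, take $z_1=\omega_1+c\varphi$. For $\varphi=\varphi_1+\varphi_2$, run two evaluations, with masks $r_1,r_2$, that give $c\varphi_1+r_1$ and $c\varphi_2+r_1+r_2$. Their sum is $c\varphi+r_2$. For $\varphi=\varphi_1\varphi_2$, run four evaluations, with masks $r_1,\dots,r_4$, that give
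\begin{align*}
A_1&=c\varphi_1+r_1,&A_2&=\varphi_2+r_2,\\
A_3&=cr_2\varphi_1+r_3,&A_4&=r_1\varphi_2+r_1r_2+r_3+r_4 .
\end{align*}
Then $A_1A_2+A_3+A_4=c\varphi+r_4$.
\end{proof}

The triangular form has the following consequence. Suppose that the encoders compute their outputs from possibly different keys $\bo$ and $\bo'$. Then $\bx$, $\by$, $\bo+\bo'$ and the outputs determine both keys. Indeed, once the first $i-1$ bits of both keys are known, $z_i$ gives $\omega_i$ or $\omega_i'$, and hence both.

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\subsection*{A Description of Sparse Vectors by Small Formulas}

In Appendices B and C, $\alpha$ is small enough in terms of $q$, and $n$ is large enough in terms of $q$ and $\alpha$. The constants in $O(\cdot)$ depend only on $q$. We put $\kappa=\lceil\log q\rceil$.

\begin{lemma}\label{Lloc}
There are $N$ and $b$, with $t\le N\le\lambda^{O(1)}t$ and $\lambda^2\le b=O(\lambda^2)$, and a map $\Phi$ from $(\FF_2^\kappa)^n$ to words of $N$ \emph{slots}, of $b$ bits each, such that:
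\begin{enumerate}
\item Each bit of $\Phi(\bx+\by)$ is a formula of depth $O(\log\lambda)$. A slot is nonzero if and only if its first bit, called its \emph{flag}, is one.
\item If $\wt(\be)\le t$, the number $S(\be)$ of nonzero slots of $\Phi(\be)$ satisfies
\begin{align}\label{Sbound}
bS(\be)\le\lambda\wt(\be)+O(t\log\lambda).
\end{align}
\item If $\wt(\be)\le t$, then from any word that differs from $\Phi(\be)$ in at most $t/\lambda^8$ slots, one can compute $\hat\be$ with $\wt(\be+\hat\be)\le t/\lambda$.
\end{enumerate}
The map can be drawn in polynomial time with success probability tending to one. The leaves of the formulas and the vector $\hat\be$ are computable in polynomial time.
\end{lemma}

The proof spreads codewords over buckets as in \cite{AEL}, and reads addresses by bit tests as in \cite{CM}. Let
\begin{align}
J=\lambda^5,\qquad\Lambda=\lambda+\lceil\log J\rceil,\qquad\mu=\Lambda+\kappa,\qquad G=\lambda^2+6\lambda ,
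\end{align}
so that $\Lambda\le2\lambda$ and $G\le2\lambda^2$. Throughout, $w=\wt(\be)\le t$.

\subsubsection*{Step 1: Grouping the Nonzero Positions}

Pad $\be$ with zeros to a length divisible by $2^\Lambda$. A \emph{node} is a dyadic interval of positions, of length $2^j$ with $1\le j\le\Lambda$. It is a \emph{top} node if $j=\Lambda$. The weight of an interval is the number of nonzero entries of $\be$ in it.

A node \emph{reports} a nonzero position if both of the following hold:
\begin{itemize}
\item the position lies in a half of the node whose weight is at most $J$;
\item the node has weight above $J$, or it is a top node.
\end{itemize}
The dyadic intervals that contain a given nonzero position have nondecreasing weights, starting from one. Hence every nonzero position is reported by exactly one node. A node reports at most $2J$ positions. The number of nodes that report anything is at most $\Lambda t/J+\lceil n/2^\Lambda\rceil=O(t/\lambda^4)$.

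Describe each reported position by an \emph{item} of $\mu$ bits, consisting of its offset in the node and its nonzero value. List the items of a node by increasing offset, and pad the list with zero items to length $2J$. Cut it into $2\lambda^2$ numbered \emph{packets}, of $\lambda^3$ items each. The total number of nonzero packets is at most
\begin{align}\label{packets}
w/\lambda^3+O(t/\lambda^4).
\end{align}
View a packet as $\lambda^2$ symbols of the field of size $2^{\lambda\mu}$, and encode it by a Reed--Solomon code of length $G$. This code corrects $3\lambda$ errors. The $g$-th symbol of the codeword is the $g$-th \emph{share} of the packet.

\subsubsection*{Step 2: Buckets}

Add fewer than $t$ empty nodes, so that the number of nodes is $tA$ for an integer $A$. Then $tA\le2n$ and $A\le2^{\lambda+2}$. For $g=1,\dots,G$, independently, draw a uniform bijection from the nodes to $\{1,\dots,t\}\times\{1,\dots,A\}$. The first coordinate places the node in one of the $t$ \emph{buckets} of the $g$-th partition. The second is its \emph{label} in that bucket. There are $Gt$ buckets in all, and each node belongs to $G$ of them.

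Let $s=\lfloor t/\lambda^7\rfloor$. We claim that, with probability at least $1-2^{-\lambda s}$,
\begin{equation}\label{sampler}
\parbox{0.8\textwidth}{for every set of at most $s$ buckets, fewer than $s$ nodes belong to more than $3\lambda$ buckets of the set.}
\end{equation}
Fix $s$ buckets and $s$ nodes, and expose the nodes in turn. In each partition, the current node falls in one of the fixed buckets with conditional probability at most $sA/(tA-s)\le2\lambda^{-7}$. These events are conditionally independent across the partitions. So the node falls in at least $3\lambda$ fixed buckets with conditional probability at most $(2G\lambda^{-7})^{3\lambda}\le2^{-3\lambda}$. The number of choices of the buckets and the nodes is at most
\[
(\eu Gt/s)^s(2\eu n/s)^s\le\big(2^\lambda\lambda^{O(1)}\big)^s\le2^{2\lambda s}.
\]
The claim follows by the union bound. Fix partitions that satisfy \eqref{sampler}.

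The \emph{load} of a bucket is the sum of the weights of its nodes. The loads of all the buckets add up to $G\Lambda w\le4\lambda^3t$.

The $g$-th \emph{record} of a nonzero packet consists of a flag equal to one, the label of its node in the $g$-th partition, the packet number, and the $g$-th share. Its length is $b=\lambda\mu+O(\lambda)$.

Let $F$ be a field of characteristic two with $\lambda^{34}\le|F|<2\lambda^{34}$. Each bucket owns $|F|$ slots, indexed by $F$, so $N=Gt|F|$. In Step 3 we fill the slots of a bucket in the $g$-th partition so that:
\begin{itemize}
\item[(B1)] If the load is at most $\lambda^{11}$, the nonzero slots contain exactly the $g$-th records of the nonzero packets of its nodes, once each.
\item[(B2)] If the load is above $\lambda^{11}$ and at most $\lambda^{16}$, all the slots are zero.
\item[(B3)] Whatever the load, at most $\lambda^{11}$ slots are nonzero.
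\end{itemize}

\subsubsection*{Step 3: The Formulas of a Bucket}

Consider the pairs formed by a node of the bucket and a position in that node. Give each pair an \emph{address} $\boldsymbol a=(a_0,\dots,a_{\nu-1})$ of $\nu\le3\lambda$ bits. It consists of the label, the offset, a bit that indicates the half of the node, and a bit that indicates whether the node is a top node. Let $e(\boldsymbol a)$ be the entry of $\be$ at that position. The number of addresses with $e(\boldsymbol a)\ne0$ is the load.

For $\xi\in F$, let $\chi_\xi(\boldsymbol a)=\sum_ia_i\xi^i$. Two distinct addresses collide for fewer than $3\lambda$ values of $\xi$. If the load is at most $\lambda^{16}$, then, since $3\lambda\cdot\lambda^{32}<|F|$, some $\chi_\xi$ is injective on the addresses with $e(\boldsymbol a)\ne0$.

For $\xi,f\in F$ and $0\le i<\nu$, form the sums
\begin{align}
\sigma_{\xi,f}=\sum_{\boldsymbol a:\ \chi_\xi(\boldsymbol a)=f}e(\boldsymbol a),\qquad
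\sigma_{\xi,f,i}=\sum_{\boldsymbol a:\ \chi_\xi(\boldsymbol a)=f,\ a_i=1}e(\boldsymbol a).
\end{align}
They comprise $\lambda^{O(1)}$ bits. For $\be=\bx+\by$, each bit is a parity of $\bx$ plus a parity of $\by$. The slots are computed from these bits in five stages.
\begin{enumerate}
\item For every $\xi$, count the $f$ with $\sigma_{\xi,f}\ne0$. Select the first $\xi$ with the largest count. If this count exceeds $\lambda^{11}$, all the slots will be zero.
\item For the selected $\xi$, call $f$ \emph{occupied} if $\sigma_{\xi,f}\ne0$. Assign to it the value $\sigma_{\xi,f}$, and the address whose $i$-th bit is one exactly when $\sigma_{\xi,f,i}\ne0$.
\item For each occupied $f$, count the occupied elements with the same label, and those with the same label and half. From these counts and the top bit, decide by the rule of Step 1 whether $f$ is reported.
\item For each reported $f$, count the reported elements with the same label and a smaller offset. The quotient and the remainder of this count, on division by $\lambda^3$, are the packet number of $f$ and its place in the packet.
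\item If $f$ is reported and its place is zero, assemble its packet from the reported elements with the same label and packet number. Write the $g$-th record of this packet in slot $f$. All the other slots are zero.
\end{enumerate}
Each count in the first stage is at most the load, with equality exactly when $\chi_\xi$ is injective on the addresses with $e(\boldsymbol a)\ne0$. Thus, for a load of at most $\lambda^{16}$, the largest count equals the load, and the second stage lists the true addresses and values. This proves (B1) and (B2). For larger loads the list may be wrong, and we let the same circuits run on it. Only occupied elements can have nonzero slots, so (B3) always holds. Every nonzero slot has its flag set, by construction.

Each stage consists of a bounded number of layers of the following operations on $\lambda^{O(1)}$ bits: conjunction, disjunction, parity, counting, comparison of integers, selection by an index, and arbitrary functions of $O(\log\lambda)$ bits. In particular, a share is an $\FF_2$-linear function of its packet. All these operations have circuits of fan-in two and depth $O(\log\lambda)$ \cite{Wegener}. Unfolding the resulting circuit into a tree proves the first part of the lemma.

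\subsubsection*{Step 4: The Number of Nonzero Slots}

By (B1) and \eqref{packets}, the nonzero slots in buckets of load at most $\lambda^{11}$ take up at most
\begin{align*}
bG\big[w/\lambda^3+O(t/\lambda^4)\big]&=\big(\mu+O(1)\big)\big(1+6/\lambda\big)\big(w+O(t/\lambda)\big)\\
&\le\lambda w+O(t\log\lambda)
\end{align*}
bits. At most $4t/\lambda^{13}$ buckets have load above $\lambda^{16}$. By (B3), their nonzero slots take up at most $4bt/\lambda^2=O(t)$ bits. Together with (B2), this proves \eqref{Sbound}.

\subsubsection*{Step 5: Approximate Recovery}

Call a bucket \emph{bad} if its load exceeds $\lambda^{11}$ or if one of its slots has been altered. There are at most $4t/\lambda^8+t/\lambda^8\le s$ bad buckets.

For each node, each packet number and each $g$, look at the bucket of that node in the $g$-th partition. If it holds exactly one record with the right label and packet number, take the share in that record. Otherwise take zero. When the bucket is not bad, this is the correct share, also for a zero packet. Decode the Reed--Solomon code up to $3\lambda$ errors, and return the zero packet on failure. Let $\hat\be$ be the sum of all the decoded items, ignoring those whose offset is out of range.

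By \eqref{sampler}, all but at most $s$ nodes are decoded correctly. Each of the others has at most $2J$ true items and at most $2J$ decoded items. Hence $\wt(\be+\hat\be)\le4Js\le t/\lambda$, which completes the proof of Lemma \ref{Lloc}. \qed

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{T1}}

\subsubsection*{Step 1: Reduction to a Single Condition}

Let $\mathcal Q$ consist of the uniform distribution on the alphabet and of all types with denominator $n$ whose probabilities are all at least $1/\lambda$. For a string $\bw$ of any length, let
\[
L(\bw)=\min_{Q\in\mathcal Q}\sum_i\log\frac1{Q(w_i)} .
\]
Changing or adding one letter changes $L$ by at most $\log\lambda$. For a concatenation, $L(\bw)+L(\bw')\le L(\bw\bw')$. Also, $L(\bw)$ is at most $\log q$ times the length of $\bw$.

We shall find a constant $C_1$ such that, for $R_1,R_2\ge\alpha\lambda^{C_1}$, the code recovers all pairs with $\dist(\bu,\bv)\le t$ and
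\begin{align}\label{cond}
L(\bu)+\lambda\dist(\bu,\bv)\le n(R_1+R_2-C_1\alpha\log\lambda).
\end{align}
This gives the theorem with $C=C_1+2$. The first condition of the theorem implies \eqref{cond} because $L(\bu)\le n\log q$. Under the second, $L(\bu)\le n\hat H(\bu)$. Moreover, among the positions where $\bu$ equals a given letter $a$, the fraction $\delta_a$ where $\bv$ differs is at most $\alpha\lambda$. Writing $\hat P$ for the type of $\bu$, we get
\begin{align*}
n\big[\hat H(\bu,\bv)-\hat H(\bu)\big]&\ge n\sum_a\hat P(a)h(\delta_a)\ge\dist(\bu,\bv)\log\frac1{\alpha\lambda}\\
&\ge\lambda\dist(\bu,\bv)-2n\alpha\log\lambda ,
\end{align*}
and \eqref{cond} follows again. None of the $O(\cdot)$ terms below depends on $C_1$ or on the rates.

\subsubsection*{Step 2: The Keys}

Identify the letters with distinct vectors in $\FF_2^\kappa$, and take $\Phi$ from Lemma \ref{Lloc}. To each of the $Nb$ bits of $\Phi$, assign $\rho=\lambda^8$ evaluations as in Lemma \ref{Lenc}. They use disjoint segments of one long key. Its length $m$ satisfies $t\le m\le\lambda^{O(1)}t$. Let $m_1$ and $m_2$ be the numbers of outputs assigned to the two encoders, so that $m_1+m_2=m$.

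Put $n_0=2\lambda^2m$, which is at most $n$ because $\alpha\lambda^{O(1)}\to0$. Let $\bx$ and $\by$ be obtained from $\bu$ and $\bv$ by replacing the first $n_0$ letters with zero vectors. These are the inputs of the formulas. Let $\be=\bx+\by$, and note that $\wt(\be)\le\dist(\bu,\bv)\le t$.

The keys are extracted by von Neumann's rule \cite{vN}. Order the alphabet, and cut $\bu_1^{n_0}$ into $m$ windows, each made of $\lambda^2$ disjoint pairs of letters. The key bit of a window is one if it has a pair of unequal letters and the first such pair is decreasing. Otherwise the key bit is zero. This defines $\bo\in\FF_2^m$. The second encoder obtains $\bo'$ from $\bv$ in the same way. Each differing letter affects at most one window, so $\wt(\bo+\bo')\le t$.

Let $\tilde\bu$ be obtained from $\bu$ by swapping the first unequal pair in every window whose key bit is one. Then $(\tilde\bu,\bo)$ determines $\bu$. We claim that, for every $n_1\ge n_0$, the string $\tilde\bu_1^{n_1}$ has a self-delimiting description of at most
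\begin{align}\label{resid}
L(\bu_1^{n_1})-m+O(t)
\end{align}
bits. Let $Q\in\mathcal Q$ attain $L(\bu_1^{n_1})$. Under the memoryless source $Q$, a window has no unequal pair with probability
\[
\zeta=\Big(\sum_aQ(a)^2\Big)^{\lambda^2}\le(1-1/\lambda)^{\lambda^2}\le\alpha .
\]
By symmetry, all $m$ key bits vanish with probability $((1+\zeta)/2)^m$. Conditioned on this event, $\tilde\bu_1^{n_1}$ has probability $2^{-L(\bu_1^{n_1})}(2/(1+\zeta))^m$. Specify $Q$ and $n_1$ with $O(\log n)$ bits, and use an arithmetic code for this conditional distribution. Since $m\log(1+\zeta)\le2\alpha n$, the claim follows.

Let $r_{i,j}$ be the mask, under $\bo$, of the $j$-th evaluation of the $i$-th bit of $\Phi$. Let $\br=(r_{i,1})_i\in\FF_2^{Nb}$, arranged in slots in the same way as $\Phi$.

Finally, let $t'=\lceil t\log(\eu N/t)\rceil+t=O(t\log\lambda)$, and draw a uniform binary matrix $\mathsf M$ with $Nb$ columns and $bt+t'$ rows. With probability at least $1-2^{-t}$,
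\begin{equation}\label{rank}
\parbox{0.8\textwidth}{for every set $\mathcal S$ of at most $t$ slots, the columns of $\mathsf M$ in $\mathcal S$, restricted to the first $b|\mathcal S|+t'$ rows, are linearly independent.}
\end{equation}
Indeed, each of the at most $(\eu N/t)^t$ sets fails with probability at most $2^{-t'}$.

\subsubsection*{Step 3: The Messages}

Using the same matrices, each encoder sends:
\begin{itemize}
\item[(a)] its outputs in all the evaluations, computed from its own key;
\item[(b)] the $t$-syndrome of its key;
\item[(c)] the $\kappa\lceil t/\lambda\rceil$-syndrome of $\bx$ or of $\by$, respectively;
\item[(d)] the $\kappa t$-syndrome of the first $n_0$ letters of its source sequence.
\end{itemize}
The first encoder also sends:
\begin{itemize}
\item[(e)] the $2t$-syndrome of the vector of all the differences $r_{i,j}+r_{i,j+1}$;
\item[(f)] the $t$-syndrome of the $N$ bits of $\br$ in the flag positions.
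\end{itemize}
By Lemma \ref{Lsyn}, part (c) has $O((t/\lambda)\log(n\lambda/t))=O(t)$ bits. The other syndromes are taken of vectors of length $\lambda^{O(1)}t$, so they have $O(t\log\lambda)$ bits.

Choose an integer $\Gamma=O(t\log\lambda)$ that covers (b)--(f), the specification of a position and of a member of $\mathcal Q$, and two further bits. Put
\[
T=\lfloor nR_2\rfloor-m_2-\Gamma .
\]
If $C_1$ is large, then $T\ge t\log\lambda$. The second encoder ends its message with a description of the longest suffix $\bw$ of $\bv_{n_0+1}^n$ with $L(\bw)\le T$. This fits, and it does not involve $R_1$.

The first encoder finds the smallest $n_1\ge n_0$ with $L(\bu_{n_1+1}^n)\le T-t\log\lambda$. Then $L(\bv_{n_1+1}^n)\le T$, so the suffix sent by the second encoder covers all the positions after $n_1$. The first encoder appends the description of $\tilde\bu_1^{n_1}$. It then fills the rest of its message with the initial bits of $\mathsf M\br$.

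Messages that are too short are padded with zeros, and messages that are too long are truncated.

\subsubsection*{Step 4: The Space Left for $\mathsf M\br$}

We show that, under \eqref{cond} and for large $C_1$, the first message has room for at least
\begin{align}\label{need}
b\big(S(\be)+t/\rho\big)+t'
\end{align}
bits of $\mathsf M\br$. By \eqref{Sbound}, this number is at most $\lambda\dist(\bu,\bv)+O(t\log\lambda)$.

If $n_1=n_0$, the preceding parts of the message take $\lambda^{O(1)}t$ bits, whereas $nR_1\ge\lambda^{C_1}t$. So there is room.

If $n_1>n_0$, the minimality of $n_1$ gives $L(\bu_{n_1+1}^n)>T-(t+1)\log\lambda$. Therefore $L(\bu_1^{n_1})\le L(\bu)-T+O(t\log\lambda)$. By \eqref{resid}, the preceding parts take at most
\[
m_1+\Gamma+L(\bu)-T-m+O(t\log\lambda)=L(\bu)-nR_2+O(t\log\lambda)
\]
bits, where we used $m_1+m_2=m$. By \eqref{cond}, at least $\lambda\dist(\bu,\bv)+(C_1-O(1))\,t\log\lambda$ bits remain, which is enough.

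\subsubsection*{Step 5: Decoding}

\emph{Masked values.} From (b), the decoder finds $\bo+\bo'$. Call an evaluation \emph{clean} if the two keys agree on its segment. The decoder knows which evaluations are clean, and at most $t$ are not. Applying the maps $\psi$ to (a), it obtains bits $o_{i,j}$. For a clean evaluation, $o_{i,j}$ is the $i$-th bit of $\Phi(\be)$ plus $r_{i,j}$.

Hence $o_{i,j}+o_{i,j+1}=r_{i,j}+r_{i,j+1}$ for all but at most $2t$ pairs $(i,j)$, and (e) gives all these differences exactly. The decoder can now compute the $i$-th bit of $\Phi(\be)+\br$ whenever that bit has at least one clean evaluation. Call a slot \emph{lost} if one of its bits has none. The lost slots are known, and there are at most $t/\rho$ of them.

\emph{Flags.} By \eqref{Sbound} and $b\ge\lambda^2$, we have $S(\be)+t/\rho=O(t/\lambda)\le t$. In every slot where $\Phi(\be)$ is zero and which is not lost, the decoder knows $\br$, although it does not yet know which slots these are. So its masked flags, with zeros in the lost slots, estimate the flag positions of $\br$ with at most $t$ errors. Part (f) corrects them, and this reveals the flags of all the slots that are not lost.

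\emph{Contents of the slots.} Let $\mathcal S$ consist of the lost slots and of the slots with flag one. Outside $\mathcal S$, the word $\Phi(\be)$ is zero, so $\br$ is known. Since $|\mathcal S|\le S(\be)+t/\rho\le t$, it follows from \eqref{rank} and \eqref{need} that the received bits of $\mathsf M\br$ determine $\br$ on $\mathcal S$. The decoder thus knows $\Phi(\be)$ in all but at most $t/\lambda^8$ slots.

\emph{The difference.} Lemma \ref{Lloc} yields $\hat\be$ with $\wt(\be+\hat\be)\le t/\lambda$. The sum of the two parts (c) is the syndrome of $\be$, so $\be$ is found exactly.

\emph{The sources.} The decoder has $\bu$ in positions $n_0+1,\dots,n_1$, from $\tilde\bu$. It has $\bv$ in all the later positions. Together with $\be$, this gives $\bx$ and $\by$. By the remark after Lemma \ref{Lenc}, it can now find $\bo$ from (a). Then $\bo$ and $\tilde\bu$ give $\bu_1^{n_0}$, and (d) gives $\bv_1^{n_0}$.

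The random ingredients are $\Phi$, $\mathsf M$ and five syndrome matrices. They do not depend on the rates, and each has the required property with probability tending to one. The formulas have size bounded in terms of $\alpha$, the set $\mathcal Q$ has polynomial size, and the other operations are arithmetic coding, bit flipping and Gaussian elimination. So all the running times are polynomial. \qed

\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{T2}}

If $p\ge\alpha_*$, then both $E(R_1,R_2)$ and $\EJ(1+\Delta)$ vanish. Otherwise, the upper bound is \eqref{sp}, and we prove the lower bound in two ranges.

Suppose first that $\alpha_*/4<p<\alpha_*$. For a distribution $Q$, let $\delta=Q(U\ne V)$. Then $D(Q\|P)\ge d(\delta\|p)$, both conditional entropies are at most $h(\delta)$, and $H_Q(U,V)\le1+h(\delta)$. Since $R_1,R_2\ge\Delta$, \eqref{Er} gives
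\[
E(R_1,R_2)\ge\min_\delta\big\{d(\delta\|p)+[\Delta-h(\delta)]_+\big\}.
\]
The convex function $d(\delta\|p)-h(\delta)$ has its minimum at $\sqrt p/(\sqrt p+\sqrt{1-p})$. This point is at least $\sqrt{\alpha_*/8}$, which is at least $\alpha_*$ for small $\Delta$. So the objective is decreasing on $[0,\alpha_*]$. For $\delta\ge\alpha_*$, it is at least $d(\alpha_*\|p)$. Hence $E(R_1,R_2)=d(\alpha_*\|p)$ in this range.

Now suppose that $p\le\alpha_*/4$. Let $\ell=\log(1/\alpha_*)$, which lies between $\log(1/\Delta)$ and $2\log(1/\Delta)$ for small $\Delta$. Put
\[
\eta=\frac{2+C\log(\ell+2)}{\ell}\le\frac12,\qquad\alpha=(1-\eta)\alpha_* .
\]
Then $\lambda\le\ell+2$, and so
\[
\alpha\lambda+C\alpha\log\lambda\le(1-\eta)(1+\eta)\alpha_*\ell\le\Delta .
\]
For large $C'$, both rates are at least $\alpha\lambda^C$. By the first part of Theorem \ref{T1}, an error requires $\dist(\bU,\bV)>\alpha n$. Thus $E(R_1,R_2)\ge d(\alpha\|p)$.

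Since $\log(\alpha_*/p)\ge2$, the derivative of $d(\cdot\|p)$ at $\alpha_*$ is at most $\log(\alpha_*/p)+1\le\frac32\log(\alpha_*/p)$. Also,
\[
d(\alpha_*\|p)\ge\alpha_*\log\frac{\alpha_*}{\eu p}\ge\frac{\alpha_*}4\log\frac{\alpha_*}p .
\]
By convexity, $d(\alpha\|p)\ge(1-6\eta)\,d(\alpha_*\|p)$, which proves the theorem. \qed

\section*{Appendix E}
\renewcommand{\theequation}{E.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{T3}}

\subsubsection*{Achievability}

Let $\theta=R_1+R_2-k-\epsilon$. If $\theta<0$, the claimed bound is zero, so assume $\theta\ge0$. Choose $\ell$ such that $b_0=\lceil|\mathcal X||\mathcal Y|\log(\ell+1)\rceil$ satisfies $(2b_0+1)/\ell\le\epsilon/2$. Cut $(\bx,\by)$ into $B=\lfloor n/\ell\rfloor$ blocks of length $\ell$. The fewer than $\ell$ remaining letters are sent uncoded.

Describe the $j$-th block by two fields. The first gives its joint type, in $b_0$ bits. The second gives its index in its joint type class $\mathcal T_j$, in $\lceil\log|\mathcal T_j|\rceil$ bits, padded with zeros to a fixed length. Every Boolean function of a block is a formula: sum, over the values of the $X$-block, the indicator of that value times a function of the $Y$-block. By Lemma \ref{Lenc}, all the bits of the two fields can be evaluated with $m_0$ key bits per block, where $m_0$ depends only on $\ell$ and the alphabet sizes. Put $k_0=\lceil m_0/\ell\rceil+1$, and take the keys from the $kn$ common bits.

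The encoders send their outputs, the unused common bits, the masks of the type fields, and $\mathsf M\br$. Here $\br$ collects the masks of the index fields, and $\mathsf M$ is a binary matrix with $\lceil n\theta\rceil+B(b_0+1)+1$ rows. For large $n$, the total length is at most
\[
n(k+\theta)+B(2b_0+1)+O(1)\le\lfloor nR_1\rfloor+\lfloor nR_2\rfloor .
\]
Each encoder has room for its own outputs and its uncoded letters, because $R_1,R_2\ge k_0$. Everything else is a function of the common bits, and can be divided between the encoders at will.

The decoder first unmasks the types. It then knows which bits are padding, and hence knows their masks. If $\hat H(\bx,\by)\le\theta$, the concavity of entropy shows that the number of unknown masks is at most
\[
\sum_j\lceil\log|\mathcal T_j|\rceil\le n\theta+B .
\]
There are at most $2^{Bb_0}$ sequences of types. For a uniform $\mathsf M$, the columns of the unknown masks are dependent, for a given sequence that obeys this bound, with probability at most $2^{-Bb_0-1}$. So some $\mathsf M$ works for all such sequences. The decoder then finds $\br$, hence $(\bx,\by)$, and finally the keys, by the remark after Lemma \ref{Lenc}.

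An error therefore requires the empirical entropy of the pair of $X$- and $Y$-sequences to exceed $\theta$. This event has exponent at least
\[
\min_{\{Q_{XY}:\ H_Q(X,Y)\ge\theta\}}D(Q_{XY}\|P_{XY})\ge\EJ(k+\theta),
\]
where the inequality follows by adjoining an independent uniform $K$ to $Q_{XY}$.

\subsubsection*{The Bound for Linear Encoders}

Put $Z=X+Y$. The two messages form a linear function of the $n(k+2)$ bits of the $K$-, $X$- and $Z$-sequences. The dimension of its kernel tends to infinity. Each coordinate equals one on at most half of the kernel. So some nonzero kernel vector $\boldsymbol c$ has a $Z$-part of weight $w\le(1+o(1))n/2$.

For any source realization $\boldsymbol s$, the decoder cannot be correct on both $\boldsymbol s$ and $\boldsymbol s+\boldsymbol c$. Hence
\[
P_{\rm e}\ge\frac12\sum_{\boldsymbol s}\min\{P(\boldsymbol s),P(\boldsymbol s+\boldsymbol c)\}\ge\frac12\,\prob\{\mathrm{Bin}(w,p)\ge w/2\}\ge2^{-w\,d(1/2\|p)-o(n)},
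\]
which proves the second part. \qed

\section*{Appendix F}
\renewcommand{\theequation}{F.\arabic{equation}}\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{T4}}

Fix $\epsilon\in(0,1)$. All the terms that vanish with $\Delta$ do so uniformly over $\mathcal P_\Delta$.

\subsubsection*{Lower Bound on the Error Exponent}

Let $\alpha=(1-\epsilon)\Delta/\log(1/\Delta)$ and $R_2=\alpha\lambda^C$. If $\hat H(\bv)\ge R_2$, the second encoder acts as in Theorem \ref{T1}. If $\hat H(\bu)\ge2R_2$, the first encoder sends the type of $\bu$, followed by its message from Theorem \ref{T1} with
\[
R_1=\hat H(\bu)-R_2+(1-\epsilon/2)\Delta .
\]
This is legitimate because the second encoder does not depend on $R_1$. An encoder whose condition fails sends the empty string.

If the first encoder is active, the total length is at most $n[\hat H(\bu)+(1-\epsilon/2)\Delta]+O(\log n)$. Otherwise it is at most $n\hat H(\bv)$. Since $\hat H(\bu,\bv)$ is at least each of $\hat H(\bu)$ and $\hat H(\bv)$, the event \eqref{excess} is empty for large $n$.

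Suppose that $\dist(\bu,\bv)\le\alpha n$, and that every letter has frequency at least $c/2$ in both sequences. For small $\Delta$, both encoders are then active and $c/2\ge1/\lambda$. By Fano's inequality,
\begin{align*}
\hat H(\bu,\bv)+C\alpha\log\lambda&\le\hat H(\bu)+h(\alpha)+\alpha\log q+C\alpha\log\lambda\\
&=\hat H(\bu)+(1-\epsilon+o(1))\Delta\le R_1+R_2 .
\end{align*}
So the pair is recovered, by the second part of Theorem \ref{T1}. The error exponent is therefore at least $\min\{d(\alpha\|p),d(c/2\|c)\}$. The second term is a positive constant. The first is at least
\[
\alpha\log\frac{\alpha}{\eu p}=(1-\epsilon)(\beta-1+o(1))\Delta .
\]

\subsubsection*{Upper Bound on the Error Exponent}

Let $\delta=(1+\epsilon)\Delta/\log(1/\Delta)$, and fix two letters $a\ne a'$. Obtain $Q$ from $P=P_{UV}$ by adding $\delta/2$ at $(a,a')$ and $(a',a)$, and subtracting $\delta/2$ at $(a,a)$ and $(a',a')$. Then $Q$ and $P$ have the same marginals. For small $\Delta$,
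\begin{align}
H_Q(U,V)-H_P(U,V)&\ge\delta\log\frac1\delta-2p\log\frac1p-O(\delta)>\Delta,\label{gap}\\
D(Q\|P)&\le(\delta+2p)\log\frac{\delta+p}{cp}=(1+\epsilon)(\beta-1+o(1))\Delta .\label{div}
\end{align}
By \eqref{gap}, we can fix $H'$ strictly between $H_P(U,V)+\Delta$ and $H_Q(U,V)$.

Consider any sequence of codes whose excess-rate probability tends to zero. Let $\bar\ell_i=\min\{\ell_i,\,n(2\log q+1)\}$. The mean of $\hat H(\bU,\bV)$ under $P$ is at most $H_P(U,V)$, so as $n\to\infty$,
\[
\mathbb E_P[\bar\ell_1(\bU)+\bar\ell_2(\bV)]\le n\big[H_P(U,V)+\Delta\big]+o(n).
\]
The same bound holds under $Q$, because each term depends on only one marginal. By Markov's inequality, the event $\bar\ell_1+\bar\ell_2\le nH'$ has $Q$-probability bounded away from zero. On this event $\bar\ell_i=\ell_i$, since $H'<2\log q$.

There are $2^{nH'+o(n)}$ pairs of messages of total length at most $nH'$. Hence at most this many source pairs in the event are recovered. Their $Q$-probability tends to zero, because $H'<H_Q(U,V)$. The error event thus has $Q$-probability bounded away from zero.

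By the law of large numbers for the log-likelihood ratio, the error event has $P$-probability at least $2^{-nD(Q\|P)-o(n)}$. Together with \eqref{div}, this bounds $E_{\rm e}(\er,\Delta)$ for every $\er>0$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
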